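\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,booktabs,amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Asymptotic Minimax Constants for Trace Estimation of Positive
Semi-Definite Matrices in the Schatten Norms $1\le p\le 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the trace of a positive semi-definite matrix of
arbitrary dimension can be estimated from $n$ matrix-vector products, as
$n\to\infty$. For every $1\le p\le2$, the minimax mean squared error relative
to the squared Schatten $p$-norm is asymptotically $v_p\,n^{-2/p}$, up to a
relative gap of $10^{-24}$ between our upper and lower bounds. Here
$v_p=\sup_{0<y<1}2y^{2/p}/\log\frac1{1-y}$. The lower bound covers all adaptive
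algorithms. The upper bound is attained, for all $p$ at once, by a single
non-adaptive estimator with Gaussian probes. For relative error ($p=1$) we also
give an unbiased estimator with variance at most $0.8146\,(\tr A)^2/(n-1)^2$
for every $n\ge2$.
\end{abstract}

\section{Introduction}

\subsection{Background}

Curvature matrices in machine learning, and functions of large sparse matrices,
are usually available only through products $x\mapsto Ax$. The classical way to
estimate their trace is due to Girard~\cite{girard} and Hutchinson~\cite{hutch}.
One draws vectors $x_i$ of independent Gaussians or signs and computes
\begin{align}\label{eq:hutch}
 \frac1n\sum_{i=1}^n x_i^TAx_i .
\end{align}
Products are the main cost, so their number matters down to the constant factor.
Skorski~\cite{skorski} studies this constant for \eqref{eq:hutch}, and points
out that averaging is only one way of combining the one-shot estimates. Once
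other ways are allowed, the problem becomes the following.
\begin{framed}
\begin{quote}
What is the smallest error, \emph{including its constant}, that any method can
guarantee from $n$ products with a positive semi-definite (PSD) matrix, and
which method attains it?
\end{quote}
\end{framed}
We measure the error against the Schatten norm $\|A\|_p=(\tr A^p)^{1/p}$ for
$1\le p\le2$. This scale runs from relative error ($p=1$) to the Frobenius
norm ($p=2$).

\subsection{Related Work}

Tail bounds for \eqref{eq:hutch} appear in \cite{avron,roosta,skorski,cortinovis},
and extremal tails for Gaussian probes in \cite{hallman}. The sample size
$2(1-\frac83\epsilon)\epsilon^{-2}\log(1/\delta)$ stated in \cite{skorski} is
too small, and we do not use it. Indeed, for a large all-ones matrix the
normalized estimator tends to $\chi^2_n/n$, which forces the leading
constant~$4$.

Meyer, Musco, Musco and Woodruff~\cite{hutchpp} showed that removing a low-rank
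approximation first reduces the cost of relative error $\epsilon$ to
$O(1/\epsilon)$. Their method, Hutch++, has a version with variance at most
$16(\tr A)^2/(n-2)^2$. Jiang et al.~\cite{jiang} studied non-adaptive methods.
Woodruff, Zhang and Zhang~\cite{wzz} obtained the order $\epsilon^{-p}$ for
error $\epsilon\|A\|_p$, with a lower bound for adaptive algorithms on general
matrices. Later methods use the products more economically:
Nystr\"om++~\cite{persson}, XTrace and XNysTrace~\cite{xtrace}, and the
variants in \cite{hallman2}; see the survey~\cite{survey}. These works do not
identify the optimal constant.

We build on several known ideas. Nystr\"om deflation comes from \cite{persson},
and using each probe both for deflation and for sampling comes from
\cite{xtrace}. Our tuning rule is a form of generalized
cross-validation~\cite{gcv}. Lemma~\ref{lem:residual} is proved by the
leave-one-out method of Silverstein and Bai~\cite{silverstein}. Its closest
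predecessor is the work of LeJeune et al.~\cite{lejeune}, which allows negative
regularization when the dimension is proportional to the sketch size; we need
uniformity over all dimensions and spectra. The lower bound combines a
posterior invariance argument, like the one for Wishart matrices in
\cite{braverman}, with Le Cam's limit experiments~\cite{vaart}.

\section{Contribution}

\subsection{Summary}

\begin{itemize}
\item \textbf{The minimax constant.} For PSD matrices and each $1\le p\le2$ we
find the leading constant of the optimal mean squared error as $n\to\infty$, to
within a factor $1-10^{-24}$. This is an analogue for trace estimation of
Pinsker's theorem in nonparametric statistics~\cite{pinsker}. To this
precision, adaptive queries give no advantage.
\item \textbf{One estimator for all norms.} The estimator needs neither $p$ nor
the size of $A$, and it estimates its own variance. It weights one-shot
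estimates of shifted Nystr\"om residuals, with shifts that may be negative.
\item \textbf{Reduction to projections.} We express its asymptotic variance
through the spectrum of $A$. A convexity argument bounds this expression by the
statistical limit for estimating the rank of a random projection.
\item \textbf{A finite-sample bound for $p=1$.} An exact identity for Gaussian
Nystr\"om residuals gives the same constant for every $n$.
\end{itemize}

\subsection{Preliminaries}

Throughout, $A$ is a real $m\times m$ PSD matrix with eigenvalues $\lambda_i$.
We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms. An
\emph{algorithm} knows $m$, computes exactly, may be randomized and biased, and
may choose each query after seeing the earlier answers. The minimax risk is
\begin{align}
 \mathcal R_p(n)\triangleq\inf_{T}\ \sup_{m,\,A\ne0}\
 \frac{\E(T-\tr A)^2}{\|A\|_p^2},
\end{align}
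where $T$ ranges over algorithms using $n$ products. Put
\begin{align}
 \Lambda(y)\triangleq\log\frac1{1-y},\qquad
 v_p\triangleq\sup_{0<y<1}\frac{2y^{2/p}}{\Lambda(y)}\le v_2=2 .
\end{align}
For $p<2$, differentiation shows that the supremum is attained at the unique
$y=y_p\in(0,1)$ for which
\begin{align}\label{eq:stationary}
 2\log(1+a)=pa,\qquad a\triangleq y/(1-y).
\end{align}
We have $y_p\le y_1=0.7153\ldots$, $\Lambda(y_1)=1.2564\ldots$ and
$v_1=0.8145\ldots$. For $z\ge0$ define
\begin{align}
 P_z\triangleq A(I+zA)^{-1},\quad \tau(z)\triangleq\tr P_z,\quad
 \phi(z)\triangleq\|P_z\|_F^2,\quad
 g(z)\triangleq z^2\phi(z)=\sum_i\Big(\frac{\lambda_iz}{1+\lambda_iz}\Big)^2 .
\end{align}
Then $\tau'=-\phi$, the function $\phi$ decreases, and $g$ increases from $0$
to $\rank A$. If $\rank A\ge n$, define for $0<t<4n/3$
\begin{align}\label{eq:F}
 F_t\triangleq\min_{z\ge0:\ g(z)\le 3t/4}\ \frac{\phi(z)}{1-g(z)/t},\qquad
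 \mathcal I(t)\triangleq\int_0^t\frac{du}{F_u},\qquad
 \sigma_n^2(A)\triangleq\frac2{\mathcal I(n)} .
\end{align}
Note that $F_t$ is non-increasing in $t$.

\subsection{Results}

\subsubsection{The Estimator}

Let $n\ge4$. Draw independent standard Gaussian vectors $x_1,\dots,x_n$ and
compute all products $Ax_i$ at once. Put $X_j=[x_1,\dots,x_j]$ and
$W_j=X_j^TAX_j$. Almost surely, $W_n$ is singular exactly when $\rank A<n$. In
that case $A=AX_nW_n^\dagger X_n^TA$, and we output its trace. Otherwise, for a
shift $s\in\mathbb R$ with $W_j+sI\succ0$, let $R=(W_j+sI)^{-1}$ and
\begin{align}
 \widehat A_j(s)\triangleq AX_jRX_j^TA,\qquad
 \rho_j(s)\triangleq\tr R,\qquad
 \beta_j(s)\triangleq\|AX_jR\|_F^2 .
\end{align}
Both $\rho_j$ and $\beta_j$ decrease from $\infty$ to $0$. Call $s$
\emph{admissible} if $1/\log n\le\beta_j(s)\le3$. For each integer $j$ with
$n/\log n\le j<n$, let
\begin{align}
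 \widehat f_j\triangleq\min_{s\ \mathrm{admissible}}\ j\beta_j(s)/\rho_j(s)^2,
\end{align}
and let $\widehat A_j$ be $\widehat A_j(s)$ at the smallest minimizer. The
number $\widehat f_j$ estimates $\|A-\widehat A_j\|_F^2$. The next probe gives
a one-shot estimate $T_j$, and we combine these with inverse-variance weights:
\begin{align}\label{eq:estimator}
 T_j\triangleq\tr\widehat A_j+x_{j+1}^T(A-\widehat A_j)x_{j+1},\qquad
 S\triangleq\sum_j\frac1{\widehat f_j},\qquad
 \widehat T\triangleq\frac1S\sum_j\frac{T_j}{\widehat f_j}.
\end{align}

Negative shifts are needed when $p>1$. To see this, take
$A=e_1e_1^T+m^{-1/p}I$ and let $m\to\infty$. Then $\|A\|_p\le2$ and $AX_j$
stays bounded, while all eigenvalues of $W_j$ diverge. Hence
$\widehat A_j(s)\to0$ for $s\ge0$, and nothing is deflated.

\begin{theorem}[Accuracy of the Estimator]\label{thm:upper}
Let $A$ be PSD with $\rank A\ge n$, and let $1\le p\le2$.
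\begin{enumerate}
\item[(a)] We have $\sigma_n^2(A)\le v_p\,\|A\|_p^2\,n^{-2/p}$.
\item[(b)] Scale $A$ so that $\tr A^p\le n$. As $n\to\infty$, uniformly in $m$,
$A$ and $p$,
\[
 \E(\widehat T-\tr A)^2\le\sigma_n^2(A)+o(1).
\]
Moreover, the L\'evy distance between the law of $\widehat T-\tr A$ and
$N(0,\sigma_n^2(A))$ tends to $0$, and $2/S-\sigma_n^2(A)\to0$ in probability.
\end{enumerate}
\end{theorem}

\subsubsection{Optimality}

Our main result is that essentially no algorithm does better.

\begin{theorem}[Minimax Constant for PSD Matrices]\label{thm:minimax}
For every $1\le p\le2$,
\begin{align}
 (1-10^{-24})\,v_p\le\liminf_{n\to\infty}n^{2/p}\mathcal R_p(n)
 \le\limsup_{n\to\infty}n^{2/p}\mathcal R_p(n)\le v_p .
\end{align}
The upper bound is attained by $\widehat T$ for all $p$ simultaneously.
\end{theorem}

The small gap arises because the hard matrices are projections. Their trace is
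an integer, and an algorithm can gain slightly by knowing this.

Let $n_p(\epsilon,\delta)$ be the least number of products with which some
algorithm achieves $|T-\tr A|\le\epsilon\|A\|_p$ with probability at least
$1-\delta$, for every PSD matrix of every dimension. Define $q_\delta$ by
$\Pr[|N(0,1)|>q_\delta]=\delta$.

\begin{corollary}[Optimal Sample Size]\label{cor:size}
Fix $1\le p\le2$ and $0<\delta<1$, and put
$\Psi(J)=\frac J2\big(1-e^{-8q_\delta^2/J^2}\big)^{1/p}$. As $\epsilon\to0$,
\begin{align}
 \sup_{J=1,2,\ldots}\Psi(J)-o(1)\le\epsilon\,n_p(\epsilon,\delta)^{1/p}
 \le\sup_{J>0}\Psi(J)+o(1)=q_\delta\sqrt{v_p}+o(1).
\end{align}
The ratio of the two suprema tends to $1$ as $\delta\to0$.
\end{corollary}

The approximation built along the way is asymptotically minimax as well.

\begin{corollary}[Optimal Matrix Approximation]\label{cor:approx}
Fix $1\le p\le2$ and put $e_p(n)=\sup_{k>n}(k-n)k^{-2/p}$, over integers $k$.
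Let $\widehat A=\widehat A_{n-1}$, or the exact reconstruction if $\rank A<n$.
As $n\to\infty$, uniformly over PSD matrices,
$\E\|A-\widehat A\|_F^2\le(1+o(1))\,e_p(n)\|A\|_p^2$. No algorithm with $n$
products can guarantee a factor smaller than $e_p(n)$.
\end{corollary}

The $n$ leading eigenpairs also leave the squared error $k-n$ on a projection
of rank $k$. So, in the worst case, $n$ random products are asymptotically as
good as a truncated eigendecomposition with $n$ terms.

\subsubsection{Finite Sample Sizes}

For $p=1$ we can use zero shifts and fixed weights.

\begin{theorem}[Relative Error for Every $n$]\label{thm:finite}
Let $N=n-1\ge1$ and $y=y_1$. Define $T_j$ by \eqref{eq:estimator} with
$\widehat A_j=AX_jW_j^\dagger X_j^TA$, and put
\[
 \widehat T_0\triangleq\sum_{j=1}^Nw_jT_j,\qquad
 w_j\triangleq\frac1{\Lambda(y)}\log\frac{N-y(j-1)}{N-yj}.
\]
For every PSD matrix $A$, the estimator $\widehat T_0$ is unbiased and
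$\mathrm{Var}(\widehat T_0)\le v_1(\tr A)^2/(n-1)^2$.
\end{theorem}

\subsection{Numerical Comparison with Related Work}

Table~\ref{tab:one} compares explicit guarantees for relative error.
Table~\ref{tab:two} evaluates our constants at the confidence level $0.999$
used in \cite{skorski}. At that level, a small relative error $\epsilon$ costs
about $2.97/\epsilon$ products.

\begin{table}[h!]
\centering
\caption{Worst-case relative mean squared error for PSD matrices.}\label{tab:one}
\begin{tabular}{l|c}
\toprule
Method & Bound\\ \midrule
Girard--Hutchinson \cite{girard,hutch} & $\le 2/n$\\
Hutch++ \cite[Theorem 10]{hutchpp} & $\le 16/(n-2)^2$\\
\textbf{this work} (Theorem~\ref{thm:finite}) & $\le 0.8146/(n-1)^2$\\
any algorithm (Theorem~\ref{thm:minimax}) & $\ge(0.8145-o(1))/n^2$\\ \bottomrule
\end{tabular}
\end{table}

\begin{table}[h!]
\centering
\caption{The constant $v_p$, and the limiting bounds on
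$\epsilon\,n_p(\epsilon,10^{-3})^{1/p}$ from Corollary~\ref{cor:size}.}\label{tab:two}
\begin{tabular}{l|ccccc}
\toprule
$p$ & $1$ & $1.25$ & $1.5$ & $1.75$ & $2$\\ \midrule
$v_p$ & $0.815$ & $0.964$ & $1.155$ & $1.427$ & $2$\\
lower bound & $2.966$ & $3.231$ & $3.534$ & $3.930$ & $4.653$\\
upper bound & $2.970$ & $3.232$ & $3.537$ & $3.931$ & $4.654$\\ \bottomrule
\end{tabular}
\end{table}

\section{Auxiliary Results}

Below, $c$ and $C$ are positive absolute constants that may change from line to
line. Gaussian vectors and matrices have independent $N(0,1)$ entries.

\subsubsection{Gaussian Matrices and Quadratic Chaos}

\begin{lemma}[\cite{odonnell,vershynin,davidson}]\label{lem:gauss}
Let $B$ be an $m\times m$ matrix, and let $x\in\mathbb R^m$ and
$X\in\mathbb R^{m\times j}$ be Gaussian.
\begin{enumerate}
\item[(a)] If $B$ is symmetric, then $x^TBx-\tr B$ has mean $0$, variance
$2\|B\|_F^2$ and, by hypercontractivity, fourth moment at most $C\|B\|_F^4$.
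\item[(b)] (Hanson--Wright) With probability at least $1-2e^{-t}$ we have
$|x^TBx-\tr B|\le C(\|B\|_F\sqrt t+\|B\|t)$. By a net argument, for symmetric
$B$ we have $\|X^TBX-(\tr B)I\|\le C(\|B\|_F\sqrt j+\|B\|j)$ with probability
at least $1-2e^{-j}$.
\item[(c)] For $r\le j$, the least singular value of an $r\times j$ Gaussian
matrix is at least $\sqrt j-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gordon's Inequality \cite{gordon,thrampoulidis}]\label{lem:gordon}
Let $u\in\mathbb R^j$ and $w\in\mathbb R^m$ range over compact sets, and let $h$
be continuous. For independent Gaussian $X,\xi,\eta$ and every real $t$,
\[
 \Pr\Big[\min_u\max_w\big(w^TXu+h(w)\big)<t\Big]\le
 2\Pr\Big[\min_u\max_w\big(\|u\|\,\xi^Tw+\|w\|\,\eta^Tu+h(w)\big)\le t\Big].
\]
\end{lemma}

\subsubsection{Martingales}

\begin{lemma}[Central Limit Theorem \cite{hall}]\label{lem:clt}
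Consider a triangular array of martingale differences. Suppose that the row sums
of conditional variances tend to $1$ in probability and that the row sums of
fourth moments tend to $0$. Then the row sums converge in law to $N(0,1)$.
\end{lemma}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection{A Scalar Inequality}

\begin{lemma}\label{lem:scalar}
Let $1\le p<2$ and let $a>0$ satisfy \eqref{eq:stationary}. For all $\lambda\ge0$,
\[
 G(\lambda)\triangleq\int_0^a\frac{\lambda^2(1+z)^2}{(1+\lambda z)^2}\,dz
 \le a\lambda^p .
\]
\end{lemma}

\begin{proof}
Put $\psi(w)=2(1+w)^{-3}-p(1+w)^{-2}$. The derivative of $G(\lambda)/\lambda^p$
has the sign of
\[
 H(\lambda)\triangleq\lambda\big(\lambda G'(\lambda)-pG(\lambda)\big)
 =\int_0^{a\lambda}(\lambda+w)^2\psi(w)\,dw .
\]
With $w=a\lambda$, and primes on the right denoting derivatives in $w$,
\begin{align*}
 H''(\lambda)&=(1+a)^2(w^2\psi)'+2(1+a)w\psi+2\int_0^w\psi,\\
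 H'''(\lambda)/a&=(1+a)^2(w^2\psi)''+2(1+a)(w\psi)'+2\psi=Q(w)/(1+w)^5 .
\end{align*}
Here $Q$ is a cubic with leading coefficient $2ap>0$, and $Q(0)>0$ because
$p<2$. So $Q$ has a negative root and at most two positive roots. Also
$H(0)=H'(0)=H''(0)=0$ and $H''(\infty)=2(1-p)\le0$.

It follows that $H''$ rises from $0$, falls, and then rises to a non-positive
limit. Thus $H''$ changes sign exactly once, from positive to negative.
Integrating twice from $0$, we see that $H$ is positive near $0$, has at most
one positive zero, and is negative beyond it. By \eqref{eq:stationary},
$H(1)=2\log(1+a)-pa=0$. Hence $G(\lambda)/\lambda^p$ is largest at $\lambda=1$,
where it equals $a$.
\end{proof}

\subsubsection{Projections Are the Worst Case}

We prove part (a). For $p=2$, taking $z=0$ in \eqref{eq:F} gives
$F_t\le\|A\|_F^2$, as required.

Let $p<2$, $y=y_p$ and $k=n/y$. Both sides of (a) are homogeneous of degree two,
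so we may assume $\tr A^p=k$. The claim is then $\mathcal I(n)\ge\Lambda(y)$.
For $0<u\le1$ let $z(u)$ solve $g(z(u))=nyu^2$. Since $y<3/4$, this point is
feasible for $F_{nu}$. By the Cauchy--Schwarz inequality and
$\int_0^1y(1-yu)^{-1}du=\Lambda(y)$,
\begin{align}\label{eq:cs}
 \mathcal I(n)\ge\int_0^1\frac{z(u)^2(1-yu)}{yu^2}\,du
 \ge\frac1{\Lambda(y)}\Big(\int_0^1z(u)\frac{du}u\Big)^2 .
\end{align}
We compare $g$ with $g_0(z)=kz^2/(1+z)^2$, which corresponds to $k$ unit
eigenvalues. By Fubini's theorem and the inequality $\log x\le x-1$,
\begin{align*}
 \int_0^1z(u)\frac{du}u
 &=\frac12\int_0^\infty\max\Big\{0,\log\frac{ny}{g(z)}\Big\}dz
 \ge\frac12\int_0^a\Big(\log\frac{ny}{g_0(z)}+1-\frac{g(z)}{g_0(z)}\Big)dz\\
 &=\int_0^a\log\frac{y(1+z)}z\,dz+\frac12\Big(a-\frac1k\sum_iG(\lambda_i)\Big).
\end{align*}
The last integral equals $\log(1+a)=\Lambda(y)$. The last bracket is
non-negative by Lemma~\ref{lem:scalar}. Inserting this into \eqref{eq:cs}
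proves (a).

\subsubsection{The Shifted Nystr\"om Residual}

Put $\ell=\log n$. An event holds \emph{with overwhelming probability} (w.o.p.)
if it fails with probability $O(n^{-K})$ for every fixed $K$, uniformly in $A$.
This property is preserved by intersections of polynomially many events.

Fix $j$ with $n/\ell\le j\le n$ and drop it from the notation. Write
$E(s)=A-\widehat A_j(s)$ and $s_z=j/z-\tau(z)$. Then
\begin{align}\label{eq:derivatives}
 \frac{ds_z}{dz}=-\frac{j-g(z)}{z^2},\qquad
 \Big\|\frac{dE}{ds}\Big\|_F=\|AXR^2X^TA\|_F\le\beta(s).
\end{align}

\begin{lemma}\label{lem:residual}
W.o.p., simultaneously for all $z\in[1/n,n^2]$ with
$\gamma\triangleq g(z)/j\le0.8$, we have $W+s_zI\succ0$ and each of
\[
 \frac{\rho(s_z)}z-1,\qquad \beta(s_z)-\frac\gamma{1-\gamma},\qquad
 \frac{z^2}j\|E(s_z)\|_F^2-\frac\gamma{1-\gamma}
\]
is $O(n^{-1/3})$.
\end{lemma}

\begin{proof}
It suffices to treat one $z$ at a time. Indeed, take a polynomial-size grid that
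contains the endpoints of the range and has consecutive ratios at most $1+1/n$.
Between grid points $\gamma$ changes by $O(1/n)$, the functions $\rho$ and
$\beta$ are monotone, and $\|E\|_F$ changes by $O(1/z)$ in view of
\eqref{eq:derivatives}. Replacing $A$ by $zA$, we may assume $z=1$. Thus
$s=j-\tau(1)$ and $\phi(1)\le0.8j$.

\emph{Lower bounds.} Let $\zeta=0.01$ and $b=1.1$. We have
$u^TX^TP_\zeta Xu=\max_w(2w^TXu-w^TP_\zeta^\dagger w)$, where $w$ runs over the
range of $A$. Apply Lemma~\ref{lem:gordon} with $u$ on the unit sphere and $w$
in a ball whose radius tends to infinity. In the comparison problem use
$2\|w\|\eta^Tu\ge-b\|w\|^2-\|\eta\|^2/b$ and take $w=P_{\zeta+b}\xi$. This
bounds its value from below by $\xi^TP_{\zeta+b}\xi-\|\eta\|^2/b$.

By convexity, $\tau(\zeta+b)\ge\tau(1)-0.11\phi(1)$. Since
$1-1/b-0.11\cdot0.8>0.0029$, Lemma~\ref{lem:gauss}(b) gives, w.o.p.,
\begin{align}\label{eq:positive}
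 W+sI\succeq X^TP_\zeta X+sI\succeq(j/500)I .
\end{align}
In particular $\|R\|\le C/j$, and
\begin{align}\label{eq:variational}
 x^TEx=\min_u\big[(x+Xu)^TA(x+Xu)+s\|u\|^2\big].
\end{align}
For all vectors $v,x$ we have
$v^TAv+\|x\|^2/\zeta\ge(v-x)^TP_\zeta(v-x)$, by Cauchy--Schwarz in each
eigendirection. Taking $v=x+Xu$ and using \eqref{eq:positive} shows that
$E\succeq-I/\zeta$.

\emph{Upper bounds.} Let $U$ hold the orthonormal eigenvectors of $A$ with
eigenvalues above $20$, and let $A'$ be the remaining part of $A$. There are at
most $(21/20)^2\cdot0.8j<0.89j$ such eigenvectors. Also $\|A'\|_F^2\le Cj$ and
\[
 s+\tr A'=j-\sum_{\lambda_i>20}\frac{\lambda_i}{1+\lambda_i}
 +\sum_{\lambda_i\le20}\frac{\lambda_i^2}{1+\lambda_i}=O(j).
\]
By Lemma~\ref{lem:gauss}, w.o.p.\ $U^TX$ has full row rank and
\[
 \|(U^TX)^\dagger\|\le C/\sqrt j,\qquad \|A'X\|\le C\sqrt j,\qquad
 \|X^TA'X+sI\|\le Cj .
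\]
Choosing $u=-(U^TX)^\dagger U^Tx$ in \eqref{eq:variational} gives
$E\preceq CI$. Since $E-A'$ has rank at most $2j$, we conclude that
\begin{align}\label{eq:apriori}
 \|E\|\le C,\qquad\|E\|_F\le C\sqrt j .
\end{align}
The quadratic form of $W+sI$ is at most $Cj$ on the unit vectors of
$\ker(U^TX)$, a space of dimension at least $j/10$. Together with
\eqref{eq:positive}, this gives $c\le\rho\le C$.

\emph{Leaving one probe out.} Let $E_i$ be the residual formed with the same
shift but without $x_i$. The argument above gives \eqref{eq:apriori} for $E_i$
too, and $E_i$ is independent of $x_i$. Block inversion yields
\begin{align}\label{eq:loo}
 1/R_{ii}=s+x_i^TE_ix_i,\qquad AXRe_i=R_{ii}E_ix_i,\qquad
 E=E_i-R_{ii}E_ix_ix_i^TE_i .
\end{align}
Write $\approx$ for equality up to $O(\ell\sqrt n)$, w.o.p. Put
$f=\|E\|_F^2$ and $\varepsilon=\ell\sqrt n/j=O(n^{-1/3})$. By
Lemma~\ref{lem:gauss}(b), $\|E_ix_i\|^2\approx\|E_i\|_F^2=O(j)$. So $E_i-E$ has
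rank at most one and bounded norm. Consequently $\|E_ix_i\|^2\approx f$ and
$\beta=\sum_iR_{ii}^2\|E_ix_i\|^2=O(1)$.

Let $\rho_0$ be a multiple of $1/n$ nearest to $\rho$, and let $P=P_{\rho_0}$.
Then $\|P\|\le C$ and $\|P\|_F\le C\sqrt j$. There are only $O(n)$ possible
values of $\rho_0$, so by a union bound we may treat $P$ as fixed when applying
Lemma~\ref{lem:gauss}(b).

By \eqref{eq:loo}, $A-E=\sum_iR_{ii}E_ix_ix_i^TA$. Multiply on the right by
$(I+\rho_0A)^{-1}B=(I-\rho_0P)B$ and take the trace. For every matrix $B$,
\begin{align}\label{eq:master}
 \tr\big((P-E)B\big)=\sum_iR_{ii}\,x_i^TPBE_ix_i-\rho_0\tr(PBE).
\end{align}
For $B=I$ and $B=P$ we have $x_i^TPBE_ix_i\approx\tr(PBE)$, so the right side
is $\approx0$. Therefore
\[
 \tr E\approx\tau(\rho),\qquad\tr(PE)\approx\phi(\rho).
\]
For $B=E$, the last identity of \eqref{eq:loo} gives
\[
 x_i^TPEE_ix_i=x_i^TPE_i^2x_i-R_{ii}\|E_ix_i\|^2\,x_i^TPE_ix_i .
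\]
The right side of \eqref{eq:master} is then $\approx-\beta\phi(\rho)$, and so
$f\approx(1+\beta)\phi(\rho)$.

Next, $1/R_{ii}\approx s+\tau(\rho)$ for all $i$. The harmonic mean of these
numbers is $j/\rho$. Hence $s_\rho\approx s=s_1$ and
$R_{ii}=(1+O(\varepsilon))\rho/j$. It follows that
\[
 \beta=\rho^2f/j+O(\varepsilon)=(1+\beta)\,g(\rho)/j+O(\varepsilon).
\]
As $\beta$ is bounded, $g(\rho)\le(1-c)j$. By \eqref{eq:derivatives}, the slope
of $s_z$ between $z=1$ and $z=\rho$ is therefore at most $-cj$. Thus
$s_\rho\approx s_1$ forces $\rho=1+O(\varepsilon)$. The last display now gives
the other two estimates.
\end{proof}

\subsubsection{Locating the Admissible Shifts}

We turn to part (b), so $\tr A^p\le n$. Let $\mathcal G_j$ be the event of
Lemma~\ref{lem:residual}, which depends only on $X_j$. Put $\theta=n^{-1/4}$.
Since $g(z)\le z^pn$, we have $g(1/n)\le1$. On $\mathcal G_j$, every admissible
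shift is therefore below $s_{1/n}$, and is of one of two kinds.
\begin{enumerate}
\item[(i)] $s=s_z$ with $z$ in the range of Lemma~\ref{lem:residual}. Then
$\frac1{2\ell}\le\gamma\le\frac34(1+\theta)$, and both $j\beta/\rho^2$ and
$\|E\|_F^2$ equal $(1+o(1))\,\phi(z)/(1-\gamma)$.
\item[(ii)] $g(n^2)\le\frac34(1+\theta)j$ and $s<s'\triangleq s_{n^2}$. Then
$s'-s\le\lambda_{\min}(W_j+s'I)\le j/\rho(s')\le2/n$. As $\beta\le3$ on
$[s,s']$, \eqref{eq:derivatives} gives
$\|E(s)\|_F\le\|E(s')\|_F+6/n\le C/n$.
\end{enumerate}

Let $z_t$ solve $g(z_t)=3t/4$. Since $\phi$ decreases,
\begin{align}\label{eq:Fsize}
 \frac{3t}{4z_t^2}\le F_t\le\frac{3t}{z_t^2}.
\end{align}
At most $n/8$ eigenvalues exceed $8$. So for $t\ge n/2$ the other eigenvalues
contribute at least $n/4$ to $g(z_t)$. If also $z=z_t\ge1$, then
\[
 z^2g'(z)=\sum_i\frac{2z}{1+\lambda_iz}
 \Big(\frac{\lambda_iz}{1+\lambda_iz}\Big)^2\ge\frac n{18}.
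\]
Consequently,
\begin{align}\label{eq:lipschitz}
 t\mapsto\min\{1,1/z_t\}\ \text{ is $(14/n)$-Lipschitz on }[n/2,\,1.1n].
\end{align}

\subsubsection{Concluding the Error Law}

Put $f_j=\|A-\widehat A_j\|_F^2$ and $\Delta_j=T_j-\tr A$. The numbers $f_j$
and $\widehat f_j$ depend only on $X_j$. Given $X_j$, the variable $\Delta_j$
is centered, with variance $2f_j$ and fourth moment at most $Cf_j^2$.

Admissibility gives $\|\widehat A_j\|_F\le\sqrt3\|AX_j\|_F$, and
$\|A\|_F\le n$. Since $\widehat T$ is a convex combination of the $T_j$, its
error has fourth moment $n^{O(1)}$. The complement of
$\mathcal G=\bigcap_j\mathcal G_j$ thus contributes $o(1)$ to the mean squared
error. We distinguish two cases.

\emph{Case 1: $z_n\le\ell$.} By \eqref{eq:lipschitz}, $z_t\le2\ell$ for all
$t\le(1+2\theta)n$. This excludes shifts of kind (ii). By \eqref{eq:Fsize} it
also gives $1/F_t\le C\ell^2/n$ for those $t$. We claim that on $\mathcal G_j$
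\begin{align}\label{eq:sandwich}
 f_j=(1+o(1))\widehat f_j,\qquad
 (1-o(1))F_{(1+\theta)j}\le\widehat f_j\le(1+o(1))F_{(1-\theta)j}.
\end{align}
The first two relations follow from (i). For the third, let $z$ attain
$F_{(1-\theta)j}$ and let $z'=\max\{z,g^{-1}(2j/\ell)\}$. By
Lemma~\ref{lem:residual} the shift $s_{z'}$ is admissible. Since $\phi$
decreases, $\phi(z')/(1-g(z')/j)\le F_{(1-\theta)j}/(1-2/\ell)$, and (i) proves
the claim.

Because $1/F_t$ is non-decreasing, omitting the indices $j<n/\ell$ loses only a
fraction $O(1/\ell)$ of $\mathcal I$. Moreover
$\mathcal I((1\pm2\theta)n)=\mathcal I(n)+O(\theta\ell^2)$, and
$\mathcal I(n)\ge1$ by part (a). Summing \eqref{eq:sandwich}, we obtain
$S=(1+o(1))\mathcal I(n)$ on $\mathcal G$.

Consider the martingale $M=\sum_j\mathbf 1_{\mathcal G_j}\Delta_j/\widehat f_j$.
Its conditional variances sum to at most $(2+o(1))\mathcal I(n)$, with equality
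on $\mathcal G$. The fourth moments of its increments sum to $O(\ell^4/n)$. On
$\mathcal G$ we have $\widehat T-\tr A=M/S$. All claims of (b) follow, the
normal limit by Lemma~\ref{lem:clt}.

\emph{Case 2: $z_n>\ell$.} By \eqref{eq:lipschitz}, $z_t\ge\ell/2$ for
$t\ge n-n/(14\ell)$. So $\mathcal I(n)\ge c\ell$ by \eqref{eq:Fsize}, and
$\sigma_n^2(A)\to0$.

Let $j\ge n-n/(28\ell)$. Then $z_{(1-\theta)j}\ge\ell/2$, so
$\beta_j(s_{\ell/2})\le3$ on $\mathcal G_j$. The admissible shift with
$\beta_j=3$ therefore has $\rho_j\ge\ell/3$, which gives
$\widehat f_j\le27j/\ell^2$. Hence $S\ge c\ell$ on $\mathcal G$.

Now let $M=\sum_j\mathbf 1\{f_j\le2\widehat f_j\}\,\Delta_j/\widehat f_j$. By
(i) and (ii), on $\mathcal G$ we have
\[
 |\widehat T-\tr A|\le|M|/S+\max_j|\Delta_j|\,\mathbf 1\{f_j\le C/n^2\}.
\]
The last term has second moment $O(1/n)$. Stopping $M$ before the partial sums
of $S$ exceed $x$ gives $\E[M^2;\,S\le x]\le4x$. Summing over dyadic ranges of
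$S$, we get $\E[M^2/S^2;\,S\ge c\ell]\le C/\ell$. So the mean squared error
tends to $0$, as does $2/S$ in probability. This completes the proof of (b).

\subsection{Proof of Theorem~\ref{thm:minimax}}

The estimator $\widehat T$ is homogeneous in $A$, and it is exact when
$\rank A<n$. So the upper bound follows from Theorem~\ref{thm:upper} after
scaling to $\tr A^p=n$. We prove the lower bound.

\subsubsection{Removing Adaptivity}

Let $A$ be a uniformly random orthogonal projection of rank $k>n$, in dimension
$m>k+n$. Fix the random choices of the algorithm. Let $V_i$ be the span of the
first $i$ queries and answers. This space is invariant under $A$, and the action
of $A$ on it is known. We may thus assume that the next query $x$ is a unit
vector in $V_i^\perp$.

We show by induction that $\dim V_i=2i$ and that, given the past, $A$ restricted
to $V_i^\perp$ is a uniformly random projection of rank $k-i$. If this holds at
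step $i$, then
\[
 Ax=B_ix+\sqrt{B_i(1-B_i)}\,w,\qquad
 B_i\sim\mathrm{Beta}\Big(\frac{k-i}2,\frac{m-k-i}2\Big),
\]
where $w$ is an independent uniform unit vector orthogonal to $V_i$ and $x$. The
plane spanned by $x$ and $w$ meets both the range and the kernel of $A$ in a
line. The conditional law of $A$ is invariant under the orthogonal maps that fix
$V_{i+1}$ pointwise. This proves the statement at step $i+1$.

The whole interaction can therefore be simulated, without knowing $k$, from the
independent variables $B_0,\dots,B_{n-1}$. As $m\to\infty$, the law of $mB_i$
tends to $\chi^2_{k-i}$ in total variation. For finitely many values of $k$ and
a bounded loss, it thus suffices to bound the Bayes risk of estimating $k$ from
independent observations $Y_i\sim\chi^2_{k-i}$, $0\le i<n$.

\subsubsection{The Gaussian Limit}

Fix $0<y<1$ and a finite set of integers $l$. Let $k=k_0+l$ with
$k_0=\lfloor n/y\rfloor$. The likelihood ratio against $l=0$ is
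$\exp(lZ-\kappa(l))$, where
\[
 Z=\tfrac12\sum_i(\log Y_i-\E_0\log Y_i),\qquad\kappa(l)=\log\E_0e^{lZ}.
\]
Since $(\log\Gamma)''(x)\sim1/x$, uniformly for bounded real $l$ we have
\[
 \kappa''(l)=\frac14\sum_{i<n}(\log\Gamma)''\Big(\frac{k_0+l-i}2\Big)
 \longrightarrow\frac{\Lambda(y)}2 .
\]
Hence the likelihood ratios converge jointly in law to those of a single
observation from $N(l,\varsigma^2)$, where $\varsigma^2=2/\Lambda(y)$. They are
also bounded in $L^2$. A Bayes risk with bounded loss is the expectation of a
Lipschitz function of these ratios. It therefore converges to the Bayes risk in
the Gaussian problem.

\subsubsection{Estimating an Integer Mean}

Take the uniform prior on $\{-L,\dots,L\}$. Clipping the estimate of $l$ to
$[-L,L]$ makes the squared loss bounded and does not increase it. Let $\varphi$
be the density of $\xi\sim N(0,\varsigma^2)$. By Poisson summation,
\[
 \vartheta(x)\triangleq\sum_{i\in\mathbb Z}\varphi(x-i)
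 =1+2\sum_{i\ge1}e^{-2\pi^2\varsigma^2i^2}\cos(2\pi ix).
\]
Suppose the truth is $l$ and the observation is $l+x$. As $L-|l|\to\infty$, the
error of the posterior mean tends to $x+\varsigma^2\vartheta'(x)/\vartheta(x)$.
By Fatou's lemma and integration by parts, the lower limit of the Bayes risk as
$L\to\infty$ is at least
\[
 \E\Big(\xi+\varsigma^2\frac{\vartheta'(\xi)}{\vartheta(\xi)}\Big)^2
 =\varsigma^2\Big(1-\varsigma^2\int_0^1\frac{\vartheta'^2}{\vartheta}\Big).
\]
For $y\le y_1$ we have $\varsigma^2\ge1.59$. Then $\vartheta\ge0.99$ and
$|\vartheta'|\le13e^{-2\pi^2\varsigma^2}$, so
\[
 \varsigma^2\int_0^1\frac{\vartheta'^2}{\vartheta}
 \le171\,\varsigma^2e^{-4\pi^2\varsigma^2}<10^{-24}.
\]
Finally, $\|A\|_p^2=k^{2/p}\sim(n/y)^{2/p}$. Therefore
\[
 \liminf_{n\to\infty}n^{2/p}\mathcal R_p(n)\ge(1-10^{-24})\,
 \frac{2y^{2/p}}{\Lambda(y)} .
\]
Take $y=y_p$ if $p<2$, and let $y\to0$ if $p=2$.

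\subsection{Proof of Corollary~\ref{cor:size}}

The substitution $\Lambda(y)=8q_\delta^2/J^2$ shows that
$\sup_{J>0}\Psi(J)=q_\delta\sqrt{v_p}$. Let $n=\lceil(x/\epsilon)^p\rceil$. If
$x>q_\delta\sqrt{v_p}$, then by Theorem~\ref{thm:upper} the failure probability
of $\widehat T$ is below $\delta$ for all small $\epsilon$, uniformly in $A$.

Conversely, let $x<\Psi(J)$ for a positive integer $J$. Choose $y$ with
$x<Jy^{1/p}/2$ and $\Lambda(y)<8q_\delta^2/J^2$. Use the projections above, with
$l$ uniform on $\{0,J,\dots,LJ\}$. The permitted error $\epsilon k^{1/p}$ tends
to $xy^{-1/p}<J/2$, so a successful estimate identifies $l$. In the Gaussian
limit, the least probability of misidentification is
\[
 \frac L{L+1}\Pr\Big[|N(0,1)|>J\sqrt{\Lambda(y)/8}\Big],
\]
which exceeds $\delta$ for large $L$. So $n$ products do not suffice when
$\epsilon$ is small. The last assertion holds because $\Psi(J)/q_\delta$ is a
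fixed continuous function of $J/q_\delta$, and $q_\delta\to\infty$.

\subsection{Proof of Corollary~\ref{cor:approx}}

Let $p<2$, $y=1-p/2$ and $z=y/(1-y)$. Scale $A$ so that $\tr A^p=k=t/y$. The
function $\lambda^{2-p}/(1+\lambda z)^2$ is largest at $\lambda=1$. Hence
$\phi(z)\le k(1-y)^2$ and $g(z)\le ty$, which gives $F_t\le k-t$. Undoing the
scaling,
\[
 F_t\le(1-y)y^{2/p-1}t^{1-2/p}\|A\|_p^2 .
\]
For $t\sim n$, the factor on the right is asymptotic to $e_p(n)$. For $p=2$ we
have $F_t\le\|A\|_F^2$ and $e_2(n)=1$.

Now scale so that $\tr A^p=n$. The two cases in the proof of
Theorem~\ref{thm:upper} show that
$\E f_{n-1}\le(1+o(1))F_{(1-\theta)(n-1)}+o(n)$. Since $e_p(n)\|A\|_p^2$ is of
order $n$, this proves the upper bound.

For the lower bound take a random projection of rank $k$. After $n$ queries, its
unknown part is a uniformly random projection of rank $k-n$ in dimension $m-2n$.
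The Bayes risk is thus $(k-n)-(k-n)^2/(m-2n)$. Let $m\to\infty$ and divide by
$k^{2/p}$.

\subsection{Proof of Theorem~\ref{thm:finite}}

\subsubsection{An Identity for Nystr\"om Residuals}

Assume $\tr A=1$. Let $E_j=A-\widehat A_j\succeq0$, with $E_0=A$. Put
$t_j=\tr E_j$, $f_j=\|E_j\|_F^2$ and $D_j=t_{j-1}-t_j$. Condition on
$E=E_{j-1}\ne0$ and write $x=x_j$. Then $E_j=E-Exx^TE/(x^TEx)$, so
\[
 D_j=\frac{x^TE^2x}{x^TEx},\qquad f_j=f_{j-1}-2\mu+D_j^2,\qquad
 \mu\triangleq\frac{x^TE^3x}{x^TEx}\ge D_j^2 .
\]
In particular $f_j+D_j^2\le f_{j-1}$. Gaussian integration by parts gives
\[
 f_{j-1}-t_{j-1}\E D_j=\E[(x^TEx-\tr E)D_j]
 =\E\langle Ex,\nabla D_j\rangle=2\E[\mu-D_j^2].
\]
To justify this step, add a positive constant to the denominator of $D_j$ and
let it tend to $0$; dominated convergence applies. Substituting into the formula
for $f_j$ and removing the conditioning, we obtain
\begin{align}\label{eq:identity}
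 \E f_j=\E[D_jt_j]\qquad(j\ge1).
\end{align}
The case $E_{j-1}=0$ contributes $0$ to both sides.

\subsubsection{Convexity of the Residual Trace}

By \eqref{eq:identity}, for $j\ge1$,
\[
 \E[D_{j+1}t_j]=\E[f_{j+1}+D_{j+1}^2]\le\E f_j=\E[D_jt_j].
\]
Equivalently, $2\E t_j^2\le\E[t_j(t_{j-1}+t_{j+1})]$. By Cauchy--Schwarz, the
non-increasing sequence $h_j=(\E t_j^2)^{1/2}$ is convex, and
$\E f_j\le h_j(h_{j-1}-h_j)$. Let $h$ be the piecewise linear function on
$[0,1]$ with $h(j/N)=h_j$.

\subsubsection{Concluding the Variance Bound}

The weight $w_j$ is the integral of $w(u)=y/(\Lambda(y)(1-yu))$ over
$[\frac{j-1}N,\frac jN]$, and the weights sum to $1$. The errors $T_j-\tr A$ are
martingale differences. So $\widehat T_0$ is unbiased, and by Cauchy--Schwarz
\begin{align*}
 N^2\,\mathrm{Var}(\widehat T_0)=2N^2\sum_{j=1}^Nw_j^2\,\E f_j
 \le-\int_0^1w^2\,(h^2)'\,du
 =w(0)^2-w(1)^2h(1)^2+\int_0^1(w^2)'\,h^2\,du .
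\end{align*}
Since $w$ increases and $h\ge0$ is convex, replacing $h$ by its chord $1-Yu$ can
only increase the right side. The result is $2Y\int_0^1w^2(1-Yu)\,du$, a concave
quadratic in $Y$. Its derivative at $Y=y$ is proportional to
$2\Lambda(y)-y/(1-y)$, which vanishes by \eqref{eq:stationary}. Its maximum is
therefore its value at $Y=y$, namely $2y^2/\Lambda(y)=v_1$.

\section{Conclusion}

For PSD matrices and every Schatten norm with $1\le p\le2$, random projections
determine the asymptotic minimax error of trace estimation, up to a relative
gap of $10^{-24}$. One non-adaptive estimator attains all these constants.
Several questions remain. We have not closed that gap, and for $1<p<2$ our bound
is only asymptotic. Our lower bound applies to the larger class of all symmetric
matrices, but our upper bound uses positivity. We do not determine the constant
for indefinite matrices when $p<2$.

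\end{document}
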